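\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\kk}{\mathbf{k}}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\title{A Direct Proof of the Tracy-Widom Law\\ for the Bernoulli Matching Model of Sequence Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Majumdar and Nechaev found that the alignment length in the Bernoulli matching (BM) model has Tracy-Widom fluctuations. We give a short self-contained proof. An induction on the defining recursion yields a Toeplitz determinant, one triangular inversion turns it into $\det(I-AB)$ with Hankel matrices $A$ and $B$, and integrals over two circles give the Airy limit. No tableaux, orthogonal polynomials or limit theorems for other models are used. The proof covers all lengths $m,n$ and matching probabilities $p=1/c$ with $p<m/n<1/p$, provided that the fluctuation scale $\sigma_n$ diverges. If also $\ln n=o(\sigma_n^2)$, as is the case for fixed $c>1$ and $m=n$, all moments converge. For $m=n$ and $n^{3/2}\ll c\ll n^2$, the limit law carries over to the longest common subsequence of two random words on $c$ letters.

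\medskip\noindent PACS numbers: 87.10.+e, 02.50.-r, 05.40.-a
\end{abstract}

\maketitle

A standard measure of the similarity of two words, such as two strands of DNA, is the length of their longest common subsequence (LCS), the longest word that can be obtained from both by deleting letters. To judge whether an observed similarity is significant, one needs the statistics of this length for unrelated words, whose letters are drawn independently and uniformly from $c$ possibilities. For two such words of length $n$ the average grows as $\gamma_c n$ \cite{CS}, and $\gamma_c\sqrt c\to2$ as $c\to\infty$ \cite{KLM}.

Let $\eta_{i,j}$ be $1$ if letter $i$ of the first word equals letter $j$ of the second, and $0$ otherwise. The LCS lengths of the initial segments obey
\begin{equation}
L_{i,j}=\max\left[L_{i-1,j},\;L_{i,j-1},\;L_{i-1,j-1}+\eta_{i,j}\right],
\qquad L_{i,0}=L_{0,j}=0 .
\label{rec}
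\end{equation}
Equivalently, $L_{m,n}$ is the largest number of ones of the $m\times n$ array $\eta$ on a chain that increases strictly in both indices. For random words the entries of this array are correlated. The Bernoulli matching (BM) model \cite{Sep97,Monvel} keeps Eq.~(\ref{rec}) and takes the entries independent, equal to $1$ with probability $p=1/c\in(0,1)$ and to $0$ with probability $q=1-p$. Unless stated otherwise, $L_{m,n}$ refers to this model.

Sepp\"al\"ainen \cite{Sep97} determined the leading behavior of $L_{m,n}$. Majumdar and Nechaev \cite{MN} obtained the law of its fluctuations by relating the model to a directed polymer with geometric weights and transforming Johansson's theorem \cite{Joh00} through a continuum symmetry argument. Exact forms of this relation appear in the work of Priezzhev and Sch\"utz \cite{PS}, Georgiou and Ortmann \cite{GO}, and Basdevant and Gerin \cite{BG}. Such a reduction is short, but it leaves the difficulty in Johansson's theorem, whose proof goes through the Robinson-Schensted-Knuth (RSK) correspondence, the Meixner ensemble and the asymptotics of its kernel. A parallel route is that of Gravner, Tracy and Widom \cite{GTW} for an equivalent growth model. It uses dual RSK, Gessel's identity, the Borodin-Okounkov identity and steepest descent. On either route the moments need a further asymptotic analysis of the lower tail \cite{BDMMZ,Widom}.

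In this Letter we go from Eq.~(\ref{rec}) to the limit law and its moments without any of these results. For $p<m/n<1/p$ put
\begin{equation}
\mu_n=\frac{2\sqrt{pmn}-p(m+n)}{q},\qquad
\sigma_n=\frac{(pmn)^{1/6}}{q}\left[1+p-\sqrt{\frac{p}{mn}}\,(m+n)\right]^{2/3},
\label{musigma}
\end{equation}
where the dependence on $m$ and $p$ is suppressed. Let $\chi$ have the Tracy-Widom distribution of the Gaussian unitary ensemble \cite{TW}. Its distribution function is continuous and strictly increasing, and is given by
\begin{equation}
F_{\rm TW}(s)=\det(I-H_s^2),\qquad H_s(y,y')=\Ai(s+y+y')\quad\text{on }L^2(0,\infty).
\label{tw}
\end{equation}
We prove the following. {\it Along any sequence of parameters $(m,n,p)$ with $p<m/n<1/p$ and $\sigma_n\to\infty$,
\begin{equation}
\Prob\left(L_{m,n}\le\mu_n+x\sigma_n\right)\to F_{\rm TW}(x)\qquad\text{for every real }x.
\label{main}
\end{equation}
If in addition $\ln n=o(\sigma_n^2)$, every moment of $(L_{m,n}-\mu_n)/\sigma_n$ converges to that of $\chi$.}

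Both conditions on $\sigma_n$ hold when $p$ is fixed, $n\to\infty$ and $m/n$ stays in a compact subset of $(p,1/p)$. This gives Eq.~(16) of Ref.~\cite{MN}. For $m=n$ one has
\begin{equation}
\mu_n=\frac{2n}{1+\sqrt c},\qquad \sigma_n=f(c)\,n^{1/3},\qquad
f(c)=\frac{c^{1/6}(\sqrt c-1)^{1/3}}{\sqrt c+1},
\label{square}
\end{equation}
and we recover Eqs.~(3)--(5) of that paper for every fixed $c>1$, including
\begin{equation}
\langle L_{n,n}\rangle=\frac{2n}{1+\sqrt c}+\langle\chi\rangle f(c)\,n^{1/3}+o(n^{1/3}),\qquad
{\rm Var}\,L_{n,n}=({\rm Var}\,\chi)\,f^2(c)\,n^{2/3}+o(n^{2/3}).
\label{meanvar}
\end{equation}

Before the proof, let us see what Eq.~(\ref{main}) implies for $c\to\infty$. For $n^{4/5}\ll c\ll n^2$, Eq.~(\ref{square}) gives $\sigma_n\sim c^{-1/6}n^{1/3}\to\infty$ and $\mu_n-2n/\sqrt c=O(n/c)=o(\sigma_n)$. Hence
\begin{equation}
\frac{L_{n,n}-2n/\sqrt c}{c^{-1/6}n^{1/3}}\to\chi\quad\text{in distribution}.
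\label{largec}
\end{equation}
For $n^{3/2}\ll c\ll n^2$ the same holds for random words, by a comparison with permutations as in Ref.~\cite{KLM}. In both models the $\eta_{i,j}$ are pairwise independent. So the number $K$ of ones has mean $\overline K=n^2/c$ and variance at most $\overline K$, and two ones share a row or column with probability at most $n^3/c^2\to0$. Both laws are also invariant under permutations of rows and of columns. Therefore $\Prob(L_{n,n}\le k)=\langle Q_K\rangle+o(1)$, where $Q_K$ is the probability that a uniform permutation of $K$ objects has no increasing subsequence longer than $k$. Since $Q_K$ is nonincreasing in $K$, Chebyshev's inequality places the probability for words, up to $o(1)$, between those of the two BM models with $p=(1\pm\overline K^{\,-2/5})/c$. This change of $p$ moves $\mu_n$ by $O(\overline K^{\,1/10})=o(\sigma_n)$, and the claim follows. We assert nothing about random words on smaller alphabets.

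We now prove Eq.~(\ref{main}), beginning with an exact formula. Along row $m$ the height $L_{m,j}$ rises in steps of $0$ or $1$. Let $h_r(m)$ be the height at which the $r$th flat step occurs, with $h_0(m)=0$. Then $h_r(m)\le h_{r+1}(m)$, $h_r(0)=0$, and for $k\ge0$
\begin{equation}
h_r(m)\le k\iff L_{m,k+r}\le k .
\label{equiv}
\end{equation}
Apply Eq.~(\ref{rec}) at the site $(m,k+r)$, with $m,r\ge1$. Its second term is at most $k$ exactly when $h_{r-1}(m)\le k$. Its first and third terms are both at most $k$ exactly when $h_r(m-1)+\eta_{m,k+r}\le k$. In this last condition the value of $\eta$ matters only if $k=h_r(m-1)$. Thus
\begin{equation}
h_r(m)=\max\left[h_{r-1}(m),\;h_r(m-1)+\xi_r\right],\qquad \xi_r=\eta_{m,\,r+h_r(m-1)} .
\label{push}
\end{equation}
The columns $r+h_r(m-1)$ are distinct and are determined by the earlier rows. So the $\xi_r$ are independent Bernoulli variables of mean $p$, independent of those rows. Equation~(\ref{push}) is the growth rule studied in Refs.~\cite{Sep98,Joh01,GTW}, and its transition probabilities are known determinants \cite{DW}. We need only a distribution function. We obtain it by the method of Sch\"utz \cite{Schutz} and Warren \cite{Warren}, which is to check a free evolution and a boundary condition.

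Fix $N\ge1$. For $\kk\in\mathbb Z^N$ let $u_m(\kk)=\Prob(h_i(m)\le k_i\text{ for }i=1,\dots,N)$, and call $\kk$ ordered if $k_1\le\dots\le k_N$. Then
\begin{enumerate}
\item[(a)] $u_m(\kk)=\langle u_{m-1}(\kk-\boldsymbol\xi)\rangle$ for ordered $\kk$, where the average is over $\boldsymbol\xi=(\xi_1,\dots,\xi_N)$;
\item[(b)] if $k_i=k_{i+1}+1$, lowering $k_i$ by one does not change $u_m(\kk)$.
\end{enumerate}
Here (a) holds because $h_i(m)=\max_{j\le i}[h_j(m-1)+\xi_j]$, and (b) because $h_i\le h_{i+1}$. If $\kk$ is ordered, moves of type (b), made from right to left, turn $\kk-\boldsymbol\xi$ into the ordered vector with entries $\min_{j\ge i}(k_j-\xi_j)$. Hence the values of any solution of (a) and (b) on ordered vectors are fixed averages of its values on ordered vectors at $m=0$.

To exhibit a solution, put
\begin{equation}
\phi_k(w)=(1-qw)^m(1-w)^{k-m},\qquad
\psi_d(k)=\oint_{|w|=2}\phi_k(w)\,w^{d-1}\frac{dw}{2\pi\ii},
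\label{psi}
\end{equation}
and consider $\det[\psi_{i-j}(k_i)]_{i,j=1}^N$. It satisfies (a), since it is linear in each row and $\langle(1-w)^{-\xi_i}\rangle=(1-qw)/(1-w)$. It satisfies (b), since the identity
\begin{equation}
\psi_d(k)-\psi_d(k+1)=\psi_{d+1}(k)
\label{diff}
\end{equation}
shows that the move adds row $i+1$ to row $i$. Now let $m=0$ and let $\kk$ be ordered. If $k_1\ge0$, each $\phi_{k_i}$ is a polynomial with constant term $1$, so the matrix is triangular with unit diagonal. If $k_1<0$, the first row vanishes, because its integrands are $O(w^{-2})$ at infinity. The determinant therefore agrees with $u_m$ on ordered vectors at $m=0$, and hence for all $m$. Taking all $k_i=k\ge0$ in Eq.~(\ref{equiv}),
\begin{equation}
P_N\equiv\Prob(L_{m,k+N}\le k)=\det[\psi_{i-j}(k)]_{i,j=1}^N .
\label{toeplitz}
\end{equation}

Next we separate the two poles in Eq.~(\ref{psi}) and divide out the triangular part. This device appears in much greater generality in the work of Baik, Liao and Liu and of Liu and Tripathi (see Ref.~\cite{LT}). The residues at $w=0$ form the triangular Toeplitz matrix $T$ of the Taylor coefficients of $\phi_k$. It has $\det T=1$ and $(T^{-1})_{lj}=b_{j-l}$, where $b_d$ is the coefficient of $w^d$ in the Taylor series of $1/\phi_k$. Write $-a_{i-j}$ for the residues at $w=1$. Multiplying on the right by $T^{-1}$ gives $P_N=\det[\delta_{ij}-\sum_{l=1}^Na_{i-l}b_{j-l}]$. After the relabeling $(i,j,l)\to(N-i,N-j,l+1)$ this reads
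\begin{equation}
P_N=\det(I-AB),\qquad A=[A_{i+j}]_{i,j=0}^{N-1},\qquad B=[B_{i+j}]_{i,j=0}^{N-1},
\label{hankel}
\end{equation}
where
\begin{equation}
A_d=-\Res_{w=1}\frac{g(w)}{w^{d+2}},\qquad B_d=\Res_{w=0}\frac{w^d}{g(w)},\qquad
g(w)=\frac{w^N(1-qw)^m}{(1-w)^{m-k}} .
\label{AB}
\end{equation}
Equation~(\ref{hankel}) already has the form of Eq.~(\ref{tw}). It remains to show that $A_d$ and $B_d$ both scale to the Airy function.

Let $pm<k<m$ and $n=k+N$. As a real variable $\nu$ runs from $pm$ to $m/p$, the function $\mu_\nu$ of Eq.~(\ref{musigma}) increases from $pm$ to $m$. Choose $\nu$ so that $\mu_\nu=k$, and define $\rho\in(0,1)$, $\tau>0$ and $s$ by
\begin{equation}
1-q\rho=\sqrt{\frac{pm}{\nu}},\qquad
\tau^3=\frac{q\nu\rho^2}{(1-\rho)(1-q\rho)},\qquad s=\frac{\nu-n}{\tau}.
\label{scales}
\end{equation}
Substituting $pm=\nu(1-q\rho)^2$ in Eq.~(\ref{musigma}) and in its derivative gives
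\begin{equation}
\nu-k=q\nu\rho^2,\qquad \frac{d\mu_\nu}{d\nu}=1-\rho,\qquad \sigma_\nu=(1-\rho)\tau .
\label{ident}
\end{equation}
The reason for this choice is the double zero in
\begin{equation}
\nu-k+\frac{w\phi_k'(w)}{\phi_k(w)}
=\nu-k-\frac{mqw}{1-qw}+\frac{(m-k)w}{1-w}
=\frac{q\nu(w-\rho)^2}{(1-w)(1-qw)} .
\label{double}
\end{equation}
To verify the last equality, clear denominators: the two quadratics have the same leading coefficient and agree at $w=0$ and $w=1/q$.

Now put $w=\rho(1+z/\tau)$. The points $w=0,1,1/q$ become $z=-\tau,z_1,z_2$, where $\tau>\sigma_\nu$ and $z_2>z_1=\sigma_\nu/\rho>\sigma_\nu$. The function $G(z)=g(w)/g(\rho)$ and its logarithm $S$, with $S(0)=0$, satisfy
\begin{equation}
G(z)=\frac{(1+z/\tau)^N(1-z/z_2)^m}{(1-z/z_1)^{m-k}},\qquad
S'(z)=\frac1{1+z/\tau}\left[\frac{z^2}{(1-z/z_1)(1-z/z_2)}-s\right].
\label{G}
\end{equation}
Consider any sequence of parameters along which $\sigma_\nu\to\infty$ and $s\to x$. Then $S(z)\to z^3/3-xz$ uniformly on bounded sets, together with its derivatives. Also $N/\tau\to\infty$, because $\nu-k=\tau^3(1-\rho)(1-q\rho)\ge\tau\sigma_\nu^2$.

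We compute each residue on a circle centered at its own pole. Let $\Gamma_+$ have center $z_1$ and pass through $1$, and let $\Gamma_-$ have center $-\tau$ and pass through $-1$. Orient them upwards at $\pm1$. Their radii $R_\pm$ diverge, and
\begin{equation}
\hat A_d\equiv\frac{\tau\rho^{d+1}}{g(\rho)}A_d=\oint_{\Gamma_+}\frac{G(z)}{(1+z/\tau)^{d+2}}\frac{dz}{2\pi\ii},\qquad
\hat B_d\equiv\frac{\tau g(\rho)}{\rho^{d+1}}B_d=\oint_{\Gamma_-}\frac{(1+z/\tau)^d}{G(z)}\frac{dz}{2\pi\ii}.
\label{hats}
\end{equation}
On each circle one of the three factors of $G$ has constant modulus. The other two have squared moduli that are linear in $t=|z\mp1|^2$, since ${\rm Re}\,(z\mp1)=\pm t/(2R_\pm)$. Thus
\begin{equation}
\left|\frac{G(z)}{G(1)}\right|^2=(1+\alpha_1t)^N(1+\alpha_2t)^m\ \text{ on }\Gamma_+,\qquad
\left|\frac{G(-1)}{G(z)}\right|^2=\frac{(1+\beta_1t)^{m-k}}{(1+\beta_2t)^m}\ \text{ on }\Gamma_-,
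\label{moduli}
\end{equation}
with real $\alpha_j$ and with $\beta_j=(1+z_j)^{-2}+[R_-(1+z_j)]^{-1}$. In particular $\beta_1>\beta_2>0$ and $\beta_2\to0$. Let $-\lambda_\pm$ be the derivatives of these two expressions at $t=0$. Taylor expansion of $S$ at $\pm1$ gives
\[
\lambda_\pm=\pm S''(\pm1)-S'(\pm1)/R_\pm\to2 .
\]
The first expression in Eq.~(\ref{moduli}) is at most $e^{-\lambda_+t}$, because $1+y\le e^y$. The second is at most $(1+\beta_2t)^{-\lambda_-/\beta_2}$, by Bernoulli's inequality $1+\beta_1t\le(1+\beta_2t)^{\beta_1/\beta_2}$. As soon as $\lambda_\pm\ge1$ and $\beta_2\le1/2$, the same two inequalities give
\begin{equation}
\left|G(z)/G(\pm1)\right|^{\pm1}\le(1+t/2)^{-1}\qquad\text{on the whole of }\Gamma_\pm .
\label{dom}
\end{equation}

Parametrize $\Gamma_\pm$ by the arc length $\ell\in[-\pi R_\pm,\pi R_\pm]$ measured from $\pm1$. Then $t\ge4\ell^2/\pi^2$, so Eq.~(\ref{dom}) supplies a fixed integrable bound, and $z\to\pm1+\ii\ell$ for each $\ell$. Moreover $|1+z/\tau|\ge1+1/\tau$ on $\Gamma_+$ and $|1+z/\tau|=1-1/\tau$ on $\Gamma_-$. Dominated convergence and the formula $\Ai(y)=\int_{1+\ii\mathbb R}e^{z^3/3-yz}\,dz/(2\pi\ii)$, used with $z\to-z$ for $\hat B_d$, now yield
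\begin{equation}
|\hat A_d|,\,|\hat B_d|\le Ce^{-d/(2\tau)}\ \text{ for all }d\ge0,\qquad
\hat A_d,\,\hat B_d\to\Ai(x+y)\ \text{ if }d/\tau\to y .
\label{airy}
\end{equation}
For large $\sigma_\nu$ the constant $C$ depends only on a bound for $|s|$.

Since $(AB)_{ij}=\rho^{j-i}\tau^{-2}\sum_l\hat A_{i+l}\hat B_{l+j}$, we may replace $A$ and $B$ in Eq.~(\ref{hankel}) by $[\hat A_{i+j}/\tau]$ and $[\hat B_{i+j}/\tau]$. These matrices represent the operators on $L^2(0,\infty)$ whose kernels are the step functions $\hat A_{\lfloor\tau y\rfloor+\lfloor\tau y'\rfloor}$ and $\hat B_{\lfloor\tau y\rfloor+\lfloor\tau y'\rfloor}$ on $[0,N/\tau)^2$, extended by zero. By Eq.~(\ref{airy}), both kernels converge to that of $H_x$ in $L^2$, that is, in the Hilbert-Schmidt norm $\|\cdot\|_2$. We use the standard inequalities \cite{Simon}
\begin{equation}
\|UV\|_1\le\|U\|_2\|V\|_2,\qquad
|\det(I-U)-\det(I-V)|\le\|U-V\|_1\,e^{1+\|U\|_1+\|V\|_1},
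\label{trace}
\end{equation}
where $\|\cdot\|_1$ is the trace norm. They give
\begin{equation}
\Prob(L_{m,n}\le k)\to F_{\rm TW}(x)\qquad\text{whenever }\sigma_\nu\to\infty\text{ and }s\to x .
\label{limit}
\end{equation}

To reach Eq.~(\ref{main}) we only have to express $s$ through $k$. Write $k=\mu_n+x'\sigma_n$, and suppose that $\delta=|x'|/\sigma_n^2$ is below a small absolute constant. Let $\rho_n,\tau_n$ be the values of $\rho,\tau$ at $\nu=n$. Equations~(\ref{scales}) and (\ref{ident}) give
\[
\frac{\sigma_n^2\tau_n}{n}=\frac{q\rho_n^2(1-\rho_n)}{1-q\rho_n}\le1,\qquad
\rho-\rho_n=\frac{1-q\rho_n}{q}\left(1-\sqrt{\frac n\nu}\right).
\]
On the interval $|\nu-n|\le2|x'|\tau_n$ we therefore have $\rho-\rho_n=O(\delta\rho_n(1-\rho_n))$. So each of $\nu$, $\rho$, $1-\rho$ and $1-q\rho$, and hence also $\tau$, differs from its value at $n$ by a factor $1+O(\delta)$, with absolute constants. In particular $0<\rho<1$ and $d\mu_\nu/d\nu=(\sigma_n/\tau_n)(1+O(\delta))$ there. The solution of $\mu_\nu=k$ thus lies in this interval, and
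\begin{equation}
s=x'\,(1+O(\delta)),\qquad \sigma_\nu=\sigma_n\,(1+O(\delta)).
\label{convert}
\end{equation}
For $k=\lfloor\mu_n+x\sigma_n\rfloor$ we have $x'\to x$ and $\delta\to0$, so Eq.~(\ref{limit}) applies. This completes the proof of Eq.~(\ref{main}).

We turn to the moments. They need no new asymptotic analysis, because $P_N$ is log-concave in $N$. (For geometric last passage times, log-concavity was proved from the Meixner ensemble by Baslingker, Krishnapur and Madiman \cite{BKM}.) The Desnanot-Jacobi identity, applied to the Toeplitz matrix of order $N+1$ in Eq.~(\ref{toeplitz}), reads
\begin{equation}
P_{N+1}P_{N-1}=P_N^2-D^+D^-,\qquad D^\pm=(-1)^N\det[\psi_{i-j\pm1}(k)]_{i,j=1}^N ,
\label{dj}
\end{equation}
so it suffices to show that $D^\pm\ge0$.

For $D^+$, note that $(-1)^N\det[\psi_{i-j+1}(k_i)]$ satisfies (a) and (b) for the same reasons as before. Let $m=0$ and let $\kk$ be ordered. The last row vanishes if $k_N\ge0$, and the first row vanishes if $k_1\le-2$. Otherwise all $k_i=-1$, and the matrix is triangular with diagonal entries $-1$. The initial values are thus $0$ or $1$, and their average $D^+$ is nonnegative. For $D^-$ we use a telescoping sum as in Ref.~\cite{RS}:
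\[
D^-=\sum_{0\le l_1\le\dots\le l_N<k}\det[\psi_{i-j}(l_i)]
=\sum_{0\le l_1\le\dots\le l_N<k}u_m(\mathbf l)\ \ge0 .
\]
To see the first equality, sum over $l_N,\dots,l_1$ in turn, with $l_0=0$. By Eq.~(\ref{diff}), row $i$ becomes $\psi_{i-j-1}(l_{i-1})-\psi_{i-j-1}(k)$. The first term can be dropped: for $i>1$ it is row $i-1$, and for $i=1$ it is $\psi_{-j}(0)=0$.

Now fix $m,k,p$ with $\sigma_\nu$ large, let $n=k+N$ vary, and put $N_0=\lfloor\nu\rfloor-k$. Below, $C$ and $\kappa$ denote positive absolute constants. Equation~(\ref{limit}) holds along every sequence, so $P_{N_0+\lceil\tau\rceil}/P_{N_0}$ is uniformly close to $F_{\rm TW}(-1)/F_{\rm TW}(0)<1$. By concavity, $\ln P_N$ decreases beyond $N_0+\lceil\tau\rceil$ at a rate of at least $\kappa/\tau$. For $1\le N\le N_0$, Eq.~(\ref{AB}) shows that $A_d$ and $B_d$ are those of $N_0$ with $d$ increased by $N_0-N$. The bound in Eq.~(\ref{airy}), taken at $N_0$, then makes the Hilbert-Schmidt norms of both rescaled matrices at most $Ce^{-s/2}$, and Eq.~(\ref{trace}) bounds $1-P_N$. For $N\le0$ the event $L_{m,n}>k$ is empty. Altogether,
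\begin{equation}
\Prob(L_{m,n}\le k)\le Ce^{-\kappa|s|}\ \text{ for }s\le0,\qquad
\Prob(L_{m,n}>k)\le Ce^{-s}\ \text{ for }s\ge0 .
\label{tails}
\end{equation}
Put $X=(L_{m,n}-\mu_n)/\sigma_n$. By Eqs.~(\ref{convert}) and (\ref{tails}), there is an absolute $\delta_0>0$ such that, for large $\sigma_n$,
\[
\Prob(|X|>x)\le Ce^{-\kappa x/2}\qquad\text{for }0\le x\le\delta_0\sigma_n^2 ,
\]
where we have taken $\kappa\le1$. Since $|X|\le n$, the remaining values contribute at most $Cn^re^{-\kappa\delta_0\sigma_n^2/2}$ to $\langle|X|^r\rangle$. This tends to zero when $\ln n=o(\sigma_n^2)$. Every absolute moment of $X$ is therefore bounded along the sequence. Together with Eq.~(\ref{main}), this proves the convergence of all moments, and with it Eq.~(\ref{meanvar}).

The exact formulas can be checked by hand on a small case. For $m=2$, $n=3$, $k=1$ one finds $\psi_0=1-p^2$, $\psi_1=-p^2$ and $\psi_{-1}=-q^2$, so Eq.~(\ref{toeplitz}) gives $q^2(1+2p)$. In Eq.~(\ref{hankel}) one has $A_d=p^2$ and $(B_0,B_1,B_2)=(2q-1,1,0)$, which gives the same number in the form $1-p^2(1+2q)$. Conditioning on the position of the first one in row $1$ gives it directly, as $\Prob(L_{2,3}\le1)=pq^2+qpq+q^2$.

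To summarize, the law found by Majumdar and Nechaev follows from the alignment recursion by one induction, one triangular inversion and dominated convergence on two circles. The factorization of the Airy kernel into two Hankel operators is already present at finite size, in Eq.~(\ref{hankel}), and so only single integrals have to be estimated. The same induction gives the positivity that controls the lower tail, and thereby the mean and the variance.

\end{document}
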